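\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\Q{\mathbb{Q}}
\newcommand\Y{\mathbf{Y}}

\begin{document}
\title{On $\alpha$-Information and the Asymptotic\\ Worst-Case Success Rate of\\ Side-Channel Attacks against Masking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Fano-type theorem of Liu, Cheng, Guilley and Rioul bounds the success rate of every side-channel attack by means of $\alpha$-information. We sharpen its per-trace form for masked implementations, where a uniform variable in any finite group is split into $n$ independently leaking shares, each leaking at most a fixed amount of $\alpha$-information below one bit. For $\alpha<\alpha^*=\log2/\log\frac32$, the binary $\alpha$-divergence is replaced by a strictly larger Gaussian expression, up to a remainder that is exponentially small in $n$ at the worst-case scale of the number of traces. For $\alpha\ge\alpha^*$, a bound of erasure type holds for large $n$, and for all $n\ge2$ if $\alpha\ge2$. For every $0<\alpha\le\infty$, matching attacks show that these bounds give the worst-case number of traces with its exact leading constant, as $n$ and then the number of keys tend to infinity.
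\end{abstract}

\section{Introduction}

Ch\'erisey et al.~\cite{Cherisey} used mutual information and Fano's inequality to bound the probability $\P_s$ that an attack recovers a key $K$ among $M$ from $q$ traces. Liu, Cheng, Guilley and Rioul~\cite[Thm.~1]{Liu21} extended this to every order $\alpha$, which gives the first inequality in
\begin{equation}\label{eq-fano}
d_\alpha(\P_s\|\tfrac1M)\le I_\alpha(K;\Y^q|T^q)\le q\,I_\alpha(X;\Y).
\end{equation}
Here $T$ is the known text, $X$ the uniform sensitive variable and $\Y$ one trace. For the optimal attack the first inequality is an equality at $\alpha=\infty$~\cite{Beguinot23}, but the middle term requires full knowledge of the channel and is hard to evaluate under masking. Later works~\cite{Ito,Masure,Cosade,Liu23,Beguinot23} therefore use the per-trace form given by the two outer terms, and estimate $I_\alpha(X;\Y)$ from the leakage of each share. They all keep the binary divergence on the left.

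Our purpose is to improve that left side, and to find what the $\alpha$-informations of the $n$ shares really guarantee. Suppose each is at most a fixed amount below one bit. We attach an explicit coefficient to each share and let $\Theta$ be their product. With $\Phi$ the normal distribution function and $\alpha<\alpha^*\approx1.7095$, Theorem~\ref{thm-gauss} gives, whenever $\P_s-\varepsilon\ge1/M$,
\begin{equation}\label{eq-intro}
\begin{split}
\tfrac\alpha2\bigl(\Phi^{-1}(\P_s-\varepsilon)&-\Phi^{-1}(\tfrac1M)\bigr)^2\\
&\le q\min\{I_\alpha(X;\Y),\tfrac\alpha2\Theta\},
\end{split}
\end{equation}
where $\varepsilon$ is exponentially small in $n$ for bounded $q\Theta$. Theorem~\ref{thm-erasure} treats $\alpha\ge\alpha^*$. Theorem~\ref{thm-opt} concludes that, for shares with a common bound, as $n\to\infty$ and then $M\to\infty$, the worst-case number of traces for any fixed success rate in $(0,1)$ is equivalent to
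\[
\frac{2\log M}{\Theta}\quad(\alpha<\alpha^*),\qquad
\frac{\log_2M}{\Theta}\quad(\alpha\ge\alpha^*).
\]
The derivation rests on four tools:
\begin{itemize}
\item an \emph{extremal binary channel} for each order, whose nature changes at $\alpha^*$;
\item a \emph{Stam-type inequality} on finite groups, which controls a truncated variance of the likelihood ratio with the exact constant;
\item a \emph{Lindeberg condition}, which masking enforces by itself when $\alpha<\alpha^*$;
\item a \emph{strong data processing inequality} when $\alpha\ge\alpha^*$.
\end{itemize}

Section~\ref{sec-back} sets up the model. Section~\ref{sec-def} defines the coefficient of a share and establishes these tools. Section~\ref{sec-comp} discusses earlier bounds, and Section~\ref{sec-sca} proves the main results.

\section{Background and Definitions}\label{sec-back}

\subsection{$\alpha$-Divergence and $\alpha$-Information}

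Logarithms are natural unless a base is shown. Let $G$ be a finite group, not necessarily Abelian. Integrals, norms and densities refer to the uniform probability $\mu$ on $G$, and $(u*u')(z)=\int u(x)u'(x^{-1}z)\,d\mu(x)$. A function is \emph{centered} if its integral is zero. Its convolution with any function is then centered, and its convolution with a constant vanishes.

For $0<\alpha\le\infty$ put $\gamma=1-1/\alpha$. All formulas extend to $\alpha=1$ and $\alpha=\infty$ by continuity. A density $p$ has $\alpha$-divergence $D_\alpha(p\|1)=\frac1\gamma\log\|p\|_\alpha$ from uniform. We shall use the following increasing function of it:
\[
J(p)=(\|p\|_\alpha-1)/\gamma .
\]
Recall that $D_\alpha$ is nondecreasing in $\alpha$ and obeys the data processing inequality (DPI)~\cite{Erven}. Its binary version is written $d_\alpha$.

\begin{definition}
If $X$ is uniform on $G$ and has posterior density $p$ given $Y$, Sibson's $\alpha$-information is
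\begin{equation}\label{eq-sibson}
I_\alpha(X;Y)=\tfrac1\gamma\log\E_Y\|p\|_\alpha=\tfrac1\gamma\log\bigl(1+\gamma\,\E_YJ(p)\bigr).
\end{equation}
\end{definition}

\subsection{The Masked Side Channel}\label{sec-model}

The key $K$ is uniform over $M\ge2$ values. The $q$ texts are i.i.d., independent of $K$ and known to the attacker. The sensitive variable is $X=f(K,T)\in G$, where $f(k,T)$ is uniform for every $k$. An example is the S-box output $S(T\oplus K)$ considered in~\cite{Liu21}.

For each trace, shares $X_1,\dots,X_n$ are drawn afresh, uniformly subject to $X_1\cdots X_n=X$. They pass through independent memoryless channels, which are otherwise arbitrary, and produce $\Y=(Y_1,\dots,Y_n)$. An attack computes $\hat K$ from the texts and traces, and $\P_s=\P(\hat K=K)$.

The shares are i.i.d.\ uniform, so the posterior densities $p_i$ of $X_i$ given $Y_i$ are independent. The posterior density of $X$ given $\Y$ is
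\begin{equation}\label{eq-r}
r=p_1*\dots*p_n=1+h,
\end{equation}
where $h=(p_1-1)*\dots*(p_n-1)$.

\subsection{Reduction to a Binary Test}

The following is the usual first step of a hypothesis testing converse~\cite{PPV}. Let $H=h(U)$, where $U$ is uniform on $G$ and independent of $\Y$. Thus $H\ge-1$ and $\E H=0$.

\begin{lemma}\label{lem-test}
There is a law $\Q$ such that $\Q(\hat K=K)=1/M$ and such that, under $\Q$, the ratio $L=d\P/d\Q$ is a product of $q$ independent copies of $1+H$.
\end{lemma}
\begin{proof}
Under $\Q$, draw the traces i.i.d.\ from $P_\Y$, independently of the key and texts. Then $\hat K$ is independent of $K$. By Bayes' rule each trace contributes the factor $r(f(K,T))$ to $L$, and the $q$ values $f(K,T)$ are i.i.d.\ uniform.
\end{proof}

\subsection{An Integral Representation}

Representations of the next kind are a classical tool for contraction coefficients~\cite{CRS}.

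\begin{property}
Let $0<\beta\le2$ and $\tau\sim\mathrm{Beta}(2-\beta,1+\beta)$, with $\tau=0$ if $\beta=2$. For $x\ge-1$,
\begin{equation}\label{eq-rep}
\phi_\beta(1+x):=\frac{(1+x)^\beta-1-\beta x}{\beta(\beta-1)}=\frac12\,\E\frac{x^2}{1+\tau x}.
\end{equation}
\end{property}
\begin{proof}
Since $\E\tau^k=\prod_{l<k}\frac{2-\beta+l}{3+l}$, both sides have the same power series at $0$. The identity extends to $x>-1$ by analyticity and to $x=-1$ by monotone convergence.
\end{proof}
For $0\le\rho\le1$, the mean $\bar\phi_\beta(\rho)$ of the two values $\phi_\beta(1\pm\rho)$ therefore satisfies
\begin{equation}\label{eq-bar}
\frac{\rho^2}2\le\bar\phi_\beta(\rho)=\frac12\,\E\frac{\rho^2}{1-\tau^2\rho^2}\le\bar\phi_\beta(1)\rho^2 .
\end{equation}

\section{The Leakage Coefficient of a Share}\label{sec-def}

\subsection{Definition and Critical Order}

A bit of bias $\rho\in[0,1]$ has density $1\pm\rho$. Its $\alpha$-norm and its value of $J$ are
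\[
b(\rho)=\Bigl(\frac{(1+\rho)^\alpha+(1-\rho)^\alpha}2\Bigr)^{1/\alpha},\quad c(\rho)=\frac{b(\rho)-1}\gamma .
\]
The function $c$ increases from $0$ to $(2^\gamma-1)/\gamma$. Let $g(x)=c(\sqrt x)$, and let $\check g$ be the lower convex envelope of $g$ on $[0,1]$.

\begin{definition}
The \emph{equivalent bias} of a density $p$ is $\rho(p)=c^{-1}(\min\{J(p),c(1)\})$. For $0<I<\log2$, the \emph{leakage coefficient} is
\[
\theta_\alpha(I)=\check g^{-1}\bigl((e^{\gamma I}-1)/\gamma\bigr)\in(0,1).
\]
\end{definition}

\begin{proposition}[Critical Order]\label{prop-shape}
There is $x_\alpha\in[0,1]$ such that $\check g$ is linear on $[0,x_\alpha]$, and is equal to $g$ and strictly convex on $[x_\alpha,1]$. It has a positive derivative on $(0,1)$. One has $x_\alpha=0$ for $\alpha\le\frac32$, and
\[
x_\alpha<1\iff\alpha<\alpha^*:=\log2/\log\tfrac32 .
\]
\end{proposition}
\begin{proof}
For $\alpha=\infty$ we have $g(x)=\sqrt x$ and $x_\alpha=1$. Otherwise, differentiation gives $c'(0)=0$ and $c''=\alpha\,b^{1-2\alpha}(1-\rho^2)^{\alpha-2}$. With $\rho=\tanh u$ one has $(1-\rho^2)b'/b=\tanh\alpha u-\tanh u$, hence
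\[
(1-\rho^2)\,c'''/c''=3\tanh u-(2\alpha-1)\tanh\alpha u .
\]
This is positive for $\alpha\le1$. For $\alpha>1$, the ratio $\tanh\alpha u/\tanh u$ decreases strictly from $\alpha$ to $1$. Thus $c'''$ is first negative and then positive, either part being possibly empty. It is positive throughout if $\alpha\le\frac32$. The same sign pattern passes to $g''$ and then to $(g(x)/x)'$, because
\begin{align*}
4\rho^3g''(\rho^2)&=\textstyle\int_0^\rho t\,c'''(t)\,dt,\\
x^2(g(x)/x)'&=\textstyle\int_0^x t\,g''(t)\,dt .
\end{align*}
Let $x_\alpha$ be the minimizer of $g(x)/x$ on $[0,1]$. Beyond $x_\alpha$ the last integral is positive, so $g''>0$ there. If $x_\alpha>0$, the chord over $[0,x_\alpha]$ lies below $g$, and it is tangent to $g$ at $x_\alpha$ when $x_\alpha<1$. This describes $\check g$.

Finally, $x_\alpha<1$ if and only if $g'(1)>g(1)$. For $\alpha>1$ we have $b(1)=2^\gamma$ and $b'(1)=2^{\gamma-1}$. The condition becomes $2^{\gamma-2}>2^\gamma-1$, that is, $2^{1/\alpha}>\frac32$.
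\end{proof}

In particular, for $\alpha\le\frac32$ the coefficient $\theta_\alpha(I)$ is the squared bias of the binary symmetric channel with $\alpha$-information $I$. For $\alpha\ge\alpha^*$ it equals $(e^{\gamma I}-1)/(2^\gamma-1)$.

\begin{definition}[Extremal Channel]\label{def-ext}
Suppose there is a homomorphism $\chi$ from $G$ onto $\{\pm1\}$, as in Boolean masking. Let $\theta=\theta_\alpha(I)$, $\rho_0^2=\max\{x_\alpha,\theta\}$ and $\nu=\theta/\rho_0^2$. On input $x$, the \emph{extremal channel} outputs $0$ with probability $1-\nu$. Otherwise it outputs $\chi(x)$ times an independent sign of mean $\rho_0$.
\end{definition}
Its $\alpha$-information is $I$, since $\nu g(\rho_0^2)=\check g(\theta)$. It is a pure erasure channel ($\rho_0=1$) exactly when $\alpha\ge\alpha^*$.

\subsection{Basic Properties}

\begin{property}[Contraction of Norms]\label{prop-contr}
For a density $p$, a centered function $u$ and $1\le t\le\infty$, both $\|u*p\|_t$ and $\|p*u\|_t$ are at most $\rho(p)\|u\|_t$. Moreover $\int(p-2)_+\le\rho(p)$.
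\end{property}
\begin{proof}
Let $a$ be a median of $p$, so that $a\le2$. There is a centered $\zeta:G\to[-1,1]$ equal to the sign of $p-a$ wherever $p\ne a$. Map $x$ to a random sign of mean $\zeta(x)$. This sends $\mu$ to a fair bit and $p$ to a bit of bias $\int p\zeta=\|p-a\|_1$. By the DPI, $\|p-a\|_1\le\rho(p)$. Now apply Young's inequality to $u*p=u*(p-a)$ and to $p*u=(p-a)*u$, and note that $(p-2)_+\le|p-a|$.
\end{proof}

\begin{property}[Strict Gain below $\alpha^*$]\label{prop-gain}
Let $\alpha<\alpha^*$ and $0<\bar I<\log2$. There are $A\ge2$ and $\lambda_0<1$, depending only on $(\alpha,\bar I)$, with the following property. If a share has $\alpha$-information at most $I\le\bar I$, then its posterior $p$ satisfies, with $\theta=\theta_\alpha(I)$,
\[
\E\rho(p)^2\le\theta,\quad\E\rho(p)^3\le\lambda_0\theta,\quad\E\!\int\!(p-A)_+\le\lambda_0\theta .
\]
\end{property}
\begin{proof}
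Let $\bar\theta=\theta_\alpha(\bar I)$ and $\kappa(x)=\int_{\bar\theta}^x(\check g'(t)/\check g'(\bar\theta)-1)\,dt$. On $[\bar\theta,1)$ this function is nondecreasing, and it is positive near $1$ because $x_\alpha<1$. Fix $x_1\in(\bar\theta,1)$ with $x_1+\kappa(x_1)>1$, and set $w(x)=x+\kappa(x_1)\mathbf 1_{x\ge x_1}$. Since $\check g'$ is nondecreasing and $\theta\le\bar\theta$,
\[
\check g(x)\ge\check g(\theta)+\check g'(\theta)\,(w(x)-\theta)\qquad(0\le x\le1).
\]
Take $x=\rho(p)^2$. By~\eqref{eq-sibson}, $\E\check g(x)\le\E J(p)\le\check g(\theta)$. Hence $\E x\le\E w(x)\le\theta$.

It remains to bound $x^{3/2}$ and $\epsilon=\int(p-A)_+$ by $\lambda_0w(x)$. If $x\ge x_1$, both are at most $1\le w(x)/(x_1+\kappa(x_1))$. Let $x<x_1$. Then $x^{3/2}\le\sqrt{x_1}\,x$. Also $J(p)=c(\sqrt x)$, which means $\int\phi_\alpha(p)=\bar\phi_\alpha(\sqrt x)$.

If $\alpha\ge1$, then $\phi_\alpha$ is superlinear, so $(y-A)_+\le\phi_\alpha(y)/(2\bar\phi_\alpha(1))$ for all $y\ge0$ once $A$ is large. By~\eqref{eq-bar}, $\epsilon\le x/2$.

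If $\alpha<1$, put $a=A^{\alpha-1}$. By concavity, $p^\alpha\le\min\{p,A\}^\alpha+\alpha a(p-A)_+$. The AM--GM and Jensen inequalities give
\begin{align*}
(1-x)^{\alpha/2}\le b(\sqrt x)^\alpha=\textstyle\int p^\alpha&\le(1-\epsilon)^\alpha+\alpha a\epsilon\\
&\le(1-\epsilon+a\epsilon)^\alpha,
\end{align*}
where the last step holds because $y^\alpha$ has slope at least $\alpha$ on $[0,1]$. Thus $\epsilon\le x/[(1-a)(1+\sqrt{1-x_1})]$, and the denominator exceeds $1$ for large $A$.
\end{proof}

\subsection{A Stam-Type Inequality}

Let $R(p)=1-(\int1/p)^{-1}$, extended continuously by $R(p)=1$ if $p$ has a zero. The proof below follows Stam's projection argument~\cite{Stam}. The additional product term makes it an equality for bits.

\begin{proposition}\label{prop-stam}
For all densities, $R(p*p')\le R(p)R(p')$.
\end{proposition}
\begin{proof}
By continuity, assume that $p,p'$ are positive and nonconstant. Let $Z\sim p$ and $Z'\sim p'$ be independent, and put
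\[
S=\tfrac1{p(Z)}-1,\quad S'=\tfrac1{p'(Z')}-1,\quad S''=\tfrac1{(p*p')(ZZ')}-1 .
\]
These have mean zero. Call their variances $\ell,\ell',\ell''$. Then $\ell=\int1/p-1$ and $R(p)=\ell/(1+\ell)$, and likewise for the other two. We may assume $\ell''>0$.

Weighting the joint law by $1+S$, by $1+S'$ or by their product makes $ZZ'$ uniform. In each case the mean of $S''$ becomes $\ell''$. Hence $\E S''S=\E S''S'=\ell''$ and $\E S''SS'=-\ell''$. As $S$, $S'$ and $SS'$ are orthogonal, Bessel's inequality gives
\[
\ell''\ge\ell''^{\,2}\Bigl(\frac1\ell+\frac1{\ell'}+\frac1{\ell\ell'}\Bigr).
\]
This is $1+1/\ell''\ge(1+1/\ell)(1+1/\ell')$.
\end{proof}

With $h$ as in~\eqref{eq-r}, write $\rho_i=\rho(p_i)$, $\varrho=\prod_i\rho_i$, $\omega(x)=\min\{|x|^3,|x|\}$ and
\[
V=\int\frac{h^2}{1+|h|},\qquad\Omega=\int\omega(h).
\]

\begin{proposition}[Truncated Variance]\label{prop-var}
If $\alpha<2$ and $\varrho<1$, then $V\le\varrho^2/(1-\varrho^2)$.
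\end{proposition}
\begin{proof}
For centered $u$ with $1+tu>0$ one has
\begin{equation}\label{eq-harm}
\int\frac1{1+tu}=1+t^2\int\frac{u^2}{1+tu}.
\end{equation}
If $\rho_i<1$, then $\int\phi_\alpha(p_i)=\bar\phi_\alpha(\rho_i)$. By~\eqref{eq-rep} and~\eqref{eq-bar}, both sides are averages over the same $\tau$, so some $t_i\in(0,1)$ satisfies
\[
\int\frac{(p_i-1)^2}{1+t_i(p_i-1)}\le\frac{\rho_i^2}{1-t_i^2\rho_i^2}.
\]
By~\eqref{eq-harm}, this says $R(1+t_i(p_i-1))\le t_i^2\rho_i^2$. If $\rho_i=1$, the latter holds with $t_i=1$. The convolution of these $n$ densities is $1+th$ with $t=\prod t_i\in(0,1]$. Proposition~\ref{prop-stam} gives $R(1+th)\le t^2\varrho^2<1$. By~\eqref{eq-harm} again, $V\le\int h^2/(1+th)\le\varrho^2/(1-t^2\varrho^2)$.
\end{proof}

\subsection{Lindeberg's Condition}

From now on we assume $I_\alpha(X_i;Y_i)\le I_i$ with $0<I_i\le\bar I<\log2$, and set
\begin{equation}\label{eq-Theta}
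\Theta=\prod_{i=1}^n\theta_\alpha(I_i).
\end{equation}
The letter $C$ denotes constants that depend only on $(\alpha,\bar I)$.

\begin{proposition}\label{prop-lind}
Let $\alpha<\alpha^*$ and $v=\min\{\frac2\alpha I_\alpha(X;\Y),\Theta\}$. There is $\lambda<1$, depending only on $(\alpha,\bar I)$, such that $\Delta=\lambda^n\Theta$ satisfies
\[
\E\Omega\le C\Delta,\qquad\E V\le v+C\Delta,\qquad v^{3/2}\le\Delta .
\]
\end{proposition}
\begin{proof}
Take $A,\lambda_0$ from Property~\ref{prop-gain}, and any $\lambda<1$ larger than $\lambda_0$ and $\theta_\alpha(\bar I)^{1/2}$. The third claim is then immediate.

Let $s_i=(p_i-A)_+$, $\epsilon_i=\int s_i$ and $u_i=\min\{p_i,A\}-(1-\epsilon_i)$. Then $p_i-1=u_i+(s_i-\epsilon_i)$ is a sum of two centered functions. Telescoping gives $h=h_0+\dots+h_n$, where
\begin{align*}
h_0&=s_1*\dots*s_n-\textstyle\prod_i\epsilon_i,\\
h_l&=s_1*\dots*s_{l-1}*u_l*p_{l+1}*\dots*p_n\quad(l\ge1).
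\end{align*}
Clearly $\|h_0\|_1\le2\prod\epsilon_i$. Property~\ref{prop-contr} gives $\epsilon_i\le\rho_i$ and $\|h_l\|_3\le\|u_l\|_3\prod_{i\ne l}\rho_i$.

We claim that $\|u_l\|_3^3\le C\rho_l^2$. Since $|u_l|\le A$, this is clear if $\rho_l=1$. Otherwise, use $(\min\{y,A\}-1)^2\le2A\phi_\alpha(y)$, which follows from~\eqref{eq-rep}. It gives $\|u_l\|_2^2\le2A\bar\phi_\alpha(\rho_l)$, and~\eqref{eq-bar} applies.

Now $\omega(h)\le(n+1)^3\sum_l\omega(h_l)$, so
\[
\Omega\le Cn^3\Bigl(\prod_i\epsilon_i+\sum_{l}\rho_l^2\prod_{i\ne l}\rho_i^3\Bigr).
\]
By independence and Property~\ref{prop-gain}, $\E\Omega\le Cn^4\lambda_0^{n-1}\Theta\le C\Delta$.

Next, $V\le\varrho^2+16\varrho^3$. This follows from Proposition~\ref{prop-var} if $\varrho\le\frac12$, and from $V\le\int|h|\le2$ otherwise. Hence $\E V\le\Theta+16\Delta$.

Finally, $V/2\le\int\phi_\alpha(r)$ by~\eqref{eq-rep}, and $V^2\le\Omega\int|h|\le2\Omega$ by Cauchy--Schwarz. As a function of $y=\int\phi_\alpha(r)$, the quantity $J(r)$ is nonnegative, increasing and equal to $\alpha y+O(y^2)$ near $0$. This function is therefore at least $\alpha y-Cy^2$ on its whole domain, and $J(r)\ge\frac\alpha2V-C\Omega$. Put $z=(\frac\alpha2\E V-C\E\Omega)_+\le\E J(r)$. By~\eqref{eq-sibson}, $I_\alpha(X;\Y)\ge z-z^2/2$, while $z^2\le(\E V)^2\le2\E\Omega$. Thus $\E V\le\frac2\alpha I_\alpha(X;\Y)+C\Delta$.
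\end{proof}

\subsection{Strong Data Processing Inequality}

For $\alpha>1$ and $0<s\le1$, define
\[
N(p)=\frac{\|p\|_\alpha-1}{2^\gamma-1},\qquad B(p)=\frac{\int p^{1+s}-1}{2^s-1}.
\]
The reduction to two inputs in the next proof is due to Ordentlich and Polyanskiy~\cite{OP}.

\begin{proposition}\label{prop-sdpi}
If $\alpha\ge\alpha^*$, then for all densities $p,r$, both $B(r*p)$ and $B(p*r)$ are at most $N(p)B(r)$.
\end{proposition}
\begin{proof}
We treat $r*p$; the other case is identical. By~\eqref{eq-rep} with $\beta=1+s$, it suffices to show that
\begin{equation}\label{eq-chi}
\int\frac{(u*p)^2}{w*p}\le N(p)\int\frac{u^2}w
\end{equation}
for centered $u\ne0$ and positive $w$. We use the convention $0/0=0$.

For each pair with $u(x)>0>u(x')$, let $u_{xx'}$ take the values $\pm u(x)|u(x')|/\sum u_+$ at $x,x'$ and vanish elsewhere. Let $w_{xx'}=u_{xx'}w/u$. Summing over pairs gives $\sum u_{xx'}=u$, $\sum w_{xx'}\le w$ and $\sum u_{xx'}^2/w_{xx'}=u^2/w$. The map $(y,z)\mapsto y^2/z$ is subadditive and decreasing in $z$, so it is enough to prove~\eqref{eq-chi} for each pair.

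After scaling, $u=\delta_x-\delta_{x'}$ and $w=\pi\delta_x+\bar\pi\delta_{x'}$, where $\delta_x$ is the density of a point mass and $\bar\pi=1-\pi$. The ratio of the two integrals in~\eqref{eq-chi} is
\[
\eta=\pi\bar\pi\int\frac{(p'-p'')^2}{\pi p'+\bar\pi p''}=1-\int\frac{p'p''}{\pi p'+\bar\pi p''},
\]
where $p',p''$ are translates of $p$. The last integrand has a nonnegative mixed derivative in $(p',p'')$. By the rearrangement inequality~\cite{Lorentz}, $\eta$ can only increase when $p'$ and $p''$ are sorted in opposite orders. The sorted pair is exchangeable. Writing it as $m(1\pm\sigma)$ and averaging over the sign of $\sigma$,
\[
\eta\le\int\frac{4\pi\bar\pi\,m\sigma^2}{1-(\pi-\bar\pi)^2\sigma^2}\le\int m\sigma^2 .
\]
On the other hand, $\int m=1$ and $x_\alpha=1$, so
\[
\|p\|_\alpha=\|m\,b(|\sigma|)\|_\alpha\ge\int m\,b(|\sigma|)\ge1+(2^\gamma-1)\!\int m\sigma^2 .
\]
Hence $\eta\le N(p)$.
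\end{proof}

\section{Comparison to Previous Bounds}\label{sec-comp}

\subsection{Bounds from the Leakage of Each Share}

Duc et al.~\cite{Duc} conjectured a product bound in terms of mutual information. Versions that lose a factor depending on $|G|$ were proved in~\cite{Ito,Masure}. For Abelian groups whose order is a power of two, B\'eguinot et al.~\cite{Cosade} removed this loss using the Mrs.\ Gerber's lemma of Jog and Anantharam~\cite{Jog}. In our notation their bound is $d_1(\P_s\|\frac1M)\le q\,c(\sqrt\Theta)$.

The order $\infty$ is treated in~\cite{Beguinot23}. The order $2$ is treated in~\cite{Liu23}, where shares are measured by a R\'enyi information larger than Sibson's; Remark~\ref{rem-renyi} improves that bound as well. For sums of bits, Hirche~\cite{Hirche} had observed that symmetric and erasure channels exchange extremal roles as the R\'enyi order varies.

\subsection{The Limit of Fano's Inequality}

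If all shares pass through the extremal channel, then $\E J(r)=\nu^nc(\rho_0^n)$. As $n\to\infty$, $I_\alpha(X;\Y)$ is thus equivalent to $\frac\alpha2\Theta$ for $\alpha<\alpha^*$, and to $c(1)\Theta$ otherwise. This limits what any general estimate of the right side of~\eqref{eq-fano} can certify.

For $\alpha<\alpha^*$ that limit is $\frac2\alpha d_\alpha(\P_s\|\frac1M)/\Theta$ traces. The DPI for a threshold test between two unit-variance normal laws shows that, for $1/M<\P_s<1$,
\[
d_\alpha(\P_s\|\tfrac1M)<\tfrac\alpha2\bigl(\Phi^{-1}(\P_s)-\Phi^{-1}(\tfrac1M)\bigr)^2 .
\]
So~\eqref{eq-intro} is strictly better for each such $M$ and $\P_s$, once $n$ is large. For example, take $\alpha=1$, $M=256$ and $\P_s=95\%$. As $n\to\infty$, the bound of~\cite{Cosade} certifies about $10.1/\Theta$ traces and~\eqref{eq-intro} certifies about $18.5/\Theta$. Table~\ref{tab} gives the comparison for large $M$.

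\begin{table}[h!]
\caption{Certified value of $q\Theta$ for fixed $\P_s$, to first order as $n\to\infty$ and then $M\to\infty$.\label{tab}}
\centering
\renewcommand\arraystretch{1.5}
\begin{tabular}{ccc}
Order & Limit of per-trace~\eqref{eq-fano} & This paper (optimal)\\\hline\hline
$\alpha<1$ & $\frac2{1-\alpha}\log\frac1{1-\P_s}$ & $2\log M$\\\hline
$\alpha=1$ & $2\,\P_s\log M$ & $2\log M$\\\hline
$1<\alpha<\alpha^*$ & $\frac2\alpha\log M$ & $2\log M$\\\hline
$\alpha\ge\alpha^*$ & $\frac\gamma{2^\gamma-1}\log M$ & $\log_2M$\\\hline
\end{tabular}
\end{table}

\subsection{Gaussian Approximations}

Normal approximations of the success rate are known for given distinguishers under Gaussian leakage models~\cite{Lomne}. A central limit theorem for the trade-off curve of a product test, under moment conditions, is due to Dong, Roth and Su~\cite{DRS}. The proof of Theorem~\ref{thm-gauss} below is an argument of that kind, by Lindeberg's replacement method. Our contribution is Proposition~\ref{prop-lind}, which derives the moment conditions and the exact variance bound from the $\alpha$-information of the shares alone.

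\section{Application to Side-Channel Analysis}\label{sec-sca}

We keep the model of Section~\ref{sec-model}, the hypothesis $I_\alpha(X_i;Y_i)\le I_i\le\bar I<\log2$, and the notation~\eqref{eq-Theta}.

\subsection{Below the Critical Order}

\begin{theorem}\label{thm-gauss}
Let $0<\alpha<\alpha^*$. There are $C<\infty$ and $\lambda<1$, depending only on $(\alpha,\bar I)$, such that for all $G$, $M$, $n$ and $q$, every attack satisfies
\begin{equation}\label{eq-main}
\P_s\le\Phi\bigl(\Phi^{-1}(\tfrac1M)+\sqrt{qv}\bigr)+C\,(q\Theta\lambda^n)^{1/3},
\end{equation}
where $v=\min\{\frac2\alpha I_\alpha(X;\Y),\Theta\}$.
\end{theorem}
\begin{proof}
Take $\Delta=\lambda^n\Theta$ from Proposition~\ref{prop-lind} and put $\eta=(q\Delta)^{1/3}$. We may assume $\eta\le\frac12$. By Lemma~\ref{lem-test}, for every $\xi>0$,
\begin{equation}\label{eq-np}
\P_s=\E_\Q[L\mathbf 1_{\hat K=K}]\le\xi/M+\E_\Q(L-\xi)_+ .
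\end{equation}
Smooth $x\mapsto(x-\xi)_+$ by a fixed even mollifier, scaled to have support $[-\eta\xi,\eta\xi]$. This changes the function only within $[\xi/2,3\xi/2]$. The result $F$ satisfies, for $x\ge0$,
\begin{gather*}
(x-\xi)_+\le F(x)\le(x-\xi)_++\eta x,\qquad0\le F'\le1,\\
0\le xF''(x)\le C/\eta,\qquad x^2|F'''(x)|\le C/\eta^2 .
\end{gather*}
Consequently, for $y\ge-1$,
\begin{multline}\label{eq-taylor}
\Bigl|F(x+xy)-F(x)-xF'(x)y-\frac{x^2F''(x)}2\frac{y^2}{1+|y|}\Bigr|\\
\le Cx\,\omega(y)/\eta^2 .
\end{multline}
For $|y|\le\frac12$ this is Taylor's formula. For $|y|>\frac12$, the left side is at most $Cx|y|/\eta$, and $\omega(y)\ge|y|/4$.

Let $Z$ be standard normal and $H'=e^{\sqrt vZ-v/2}-1$. Then $\E H'=0$ and $\E H'^2\ge v$. Since $v\le1$, also $\E|H'|^3\le Cv^{3/2}\le C\Delta$. Proposition~\ref{prop-lind} gives $\E\omega(H)=\E\Omega\le C\Delta$ and
\[
\E\frac{H^2}{1+|H|}=\E V\le\E\frac{H'^2}{1+|H'|}+C\Delta .
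\]
Applying~\eqref{eq-taylor} to $H$ and to $H'$, and using $F''\ge0$,
\[
\E F(x(1+H))\le\E F(x(1+H'))+Cx\Delta/\eta^2 .
\]
Replace the $q$ factors of $L$ one at a time by independent copies of $1+H'$. At each step, the product $x$ of the other factors has mean $1$. The final product is distributed as $L'=e^{\sigma Z-\sigma^2/2}$ with $\sigma=\sqrt{qv}$. Since $q\Delta=\eta^3$,
\[
\E_\Q(L-\xi)_+\le\E(L'-\xi)_++C\eta .
\]
Choose $\xi=e^{\sigma z-\sigma^2/2}$ with $z=-\Phi^{-1}(1/M)$. Then $\xi/M+\E(L'-\xi)_+=\E[L'\mathbf 1_{Z>z}]=\Phi(\sigma-z)$, and~\eqref{eq-np} gives~\eqref{eq-main}.
\end{proof}

\begin{remark}
The constants are not optimized, and we claim no numerical gain from~\eqref{eq-main} for small $n$. Some remainder is necessary. Take $\alpha=q=1$, $|G|=M$ and $f(k,t)=kt$, and reveal each share with probability $I/\log M$. Then $\P_s\ge(I/\log M)^n$, whereas the Gaussian term is $M^{-1+o(1)}$ as $M\to\infty$.
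\end{remark}

\subsection{At and above the Critical Order}

\begin{theorem}\label{thm-erasure}
Let $\alpha\ge\alpha^*$ and $0<s\le1-1/\alpha$. Every attack satisfies
\begin{equation}\label{eq-erasure}
d_{1+s}(\P_s\|\tfrac1M)\le\frac qs\log\bigl(1+(1+\delta)(2^s-1)\Theta\bigr)
\end{equation}
in each of the following cases:
\begin{itemize}
\item $2\le\alpha\le\infty$, $n\ge2$ and $\delta=0$;
\item $\alpha^*\le\alpha<2$, $\delta>0$ and $n\ge n_0(\delta)$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $N_i=N(p_i)$, so that $\E N_i\le\theta_\alpha(I_i)$. We show that
\begin{equation}\label{eq-point}
B(r)\le(1+\delta)\textstyle\prod_iN_i .
\end{equation}
Averaging then gives $\E(1+H)^{1+s}\le1+(1+\delta)(2^s-1)\Theta$, and~\eqref{eq-erasure} follows from Lemma~\ref{lem-test} and the DPI for $D_{1+s}(\P\|\Q)$.

For $0<t\le\alpha-1$, monotonicity in the order gives
\begin{equation}\label{eq-order}
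\frac{\int p_i^{1+t}-1}{2^t-1}\le\frac{(1+(2^\gamma-1)N_i)^{t/\gamma}-1}{2^t-1}.
\end{equation}
As a function of $N_i$, the right side is increasing and fixes $0$ and $1$. It is concave for $t\le\gamma$ and convex for $t\ge\gamma$. Taking $t=s\le\gamma\le\alpha-1$ shows that $B(p_i)\le\max\{1,N_i\}$.

Suppose first that some $N_l\ge1/(1+\delta)$. Repeated use of Proposition~\ref{prop-sdpi} gives $B(r)\le B(p_l)\prod_{i\ne l}N_i$, which implies~\eqref{eq-point}. Assume from now on that all $N_i<1/(1+\delta)$.

Let $\alpha\ge2$. By~\eqref{eq-order} with $t=1$, $\|p_i-1\|_2^2\le N_i$. As $n\ge2$, Cauchy--Schwarz gives $\|h\|_\infty\le a:=\prod_i\|p_i-1\|_2\le1$. Since $h$ is centered and $\phi_{1+s}$ is convex, $\int\phi_{1+s}(r)\le\bar\phi_{1+s}(a)$. Now $B(r)=\int\phi_{1+s}(r)/\bar\phi_{1+s}(1)$, so~\eqref{eq-bar} yields $B(r)\le a^2\le\prod N_i$.

Let $\alpha^*\le\alpha<2$. Then $\rho_i^2\le N_i$ because $x_\alpha=1$, and $\|p_i-1\|_{3/2}\le\|p_i\|_\alpha+1\le3$. By Young's inequality, the convolution of the first three factors of $h$ is bounded by $27$. Property~\ref{prop-contr} applied to the other factors gives
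\[
\|h\|_\infty\le a:=27(1+\delta)^{-(n-3)/2}.
\]
Also $\varrho\le a$. Take $n$ so large that $a<1$ and $(1-a)^{-2}\le1+\delta$. By~\eqref{eq-rep}, the bound $\bar\phi_{1+s}(1)\ge\frac12$ and Proposition~\ref{prop-var},
\[
B(r)\le\frac{\int h^2}{1-a}\le\frac{1+a}{1-a}\,V\le\frac{\varrho^2}{(1-a)^2}.
\]
This proves~\eqref{eq-point}.
\end{proof}

\begin{remark}\label{rem-renyi}
For $n\ge2$, inequality~\eqref{eq-erasure} also holds with $\delta=0$, any $0<s\le1$, and $\Theta'=\prod_i\E\|p_i-1\|_2^2$ in place of $\Theta$. Indeed, with $a=\prod_i\|p_i-1\|_2$, the proof gave $B(r)\le a^2$ when $a\le1$. When $a>1$,
\[
\textstyle\int r^{1+s}\le(\int r^2)^s\le(1+a^2)^s\le1+(2^s-1)a^2 .
\]
The case $s=1$ is the bound of~\cite{Liu23}. For small $\Theta'$ and large $M$ it certifies about $\log M/\Theta'$ traces, and letting $s\to0$ raises this to $\log_2M/\Theta'$.
\end{remark}

\begin{remark}
Both theorems extend to an arbitrary $f$ and adaptively chosen texts, at the cost of one share. Reveal $X_n$ to the attacker. Given $X=x$, the tuple $(X_n,Y_1,\dots,Y_{n-1})$ has density $(p_1*\dots*p_{n-1})(xX_n^{-1})$ with respect to $\mu\otimes P_{Y_1}\otimes\dots\otimes P_{Y_{n-1}}$. Under this reference law, $xX_n^{-1}$ is uniform whatever the key and the past. So Lemma~\ref{lem-test} holds for the first $n-1$ shares, and the bounds apply with all quantities computed from those shares.
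\end{remark}

\subsection{Matching Attacks}

Fix $0<\alpha\le\infty$, $0<I<\log2$ and $0<P<1$, and let $\Theta=\theta_\alpha(I)^n$. Consider all implementations as in Section~\ref{sec-model} with $M$ keys and $n$ shares, each of $\alpha$-information at most $I$. Let $q_{\min}$ be the least number of traces with which one of them can be attacked with $\P_s\ge P$.

\begin{theorem}\label{thm-opt}
One has
\begin{align}
\sqrt{q_{\min}\Theta}&=\Phi^{-1}(P)-\Phi^{-1}(\tfrac1M)+o(1)&&(\alpha<\alpha^*),\label{eq-q1}\\
q_{\min}\Theta&=(1+o(1))\log_2M&&(\alpha\ge\alpha^*),\label{eq-q2}
\end{align}
where $\lim_{M\to\infty}\limsup_{n\to\infty}|o(1)|=0$. If $\alpha\ge2$, then~\eqref{eq-q2} also holds as $M\to\infty$ for each fixed $n\ge2$.
\end{theorem}
\begin{proof}
The remainder in~\eqref{eq-main} vanishes as $n\to\infty$ with $q\Theta$ bounded, which gives the lower bound in~\eqref{eq-q1}. Since $d_{1+s}(\P_s\|\frac1M)\ge\log M+\frac{1+s}s\log\P_s$, Theorem~\ref{thm-erasure} gives
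\[
q_{\min}\Theta\ge\frac{s\log M+(1+s)\log P}{(1+\delta)(2^s-1)} .
\]
Taking $s$ and $\delta$ small (with $\delta=0$ if $\alpha\ge2$) gives the lower bound in~\eqref{eq-q2}.

For the upper bounds, send every share through the channel of Definition~\ref{def-ext}. Let $T$ be a uniformly random table from the keys to $G$, and let $f(k,T)=T(k)$. Put $W=\prod_iY_i\in\{0,\pm1\}$. The attack selects a key $k$ that maximizes the sum of $\chi(T(k))W$ over the traces.

Let $\alpha<\alpha^*$, fix $M$ and $\sigma>0$, and take $q=\lceil\sigma^2/\Theta\rceil$. Given $K$, the $M$ terms from one trace are bounded and uncorrelated, with second moment $\nu^n$. Their mean is $(\nu\rho_0)^n$ for the true key and $0$ for the others. Since $\Theta=(\nu\rho_0^2)^n$ and $\rho_0<1$, we have $q\nu^n\to\infty$. By the central limit theorem, the scores divided by $\sqrt{q\nu^n}$ converge to independent unit-variance normal variables, of mean $\sigma$ for the true key and $0$ otherwise. Hence
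\[
\P_s\to\E\,\Phi(Z+\sigma)^{M-1}\qquad(n\to\infty).
\]
As $M\to\infty$, the maximum of $M-1$ independent standard normal variables is $-\Phi^{-1}(1/M)+o(1)$ in probability. So for any $\epsilon>0$ and large $M$, the limit exceeds $P$ when $\sigma=\Phi^{-1}(P)-\Phi^{-1}(1/M)+\epsilon$. This proves~\eqref{eq-q1}.

Let $\alpha\ge\alpha^*$, so that $\rho_0=1$. The number $m$ of traces with $W\ne0$ is binomial with parameters $(q,\Theta)$. The true key scores $m$, and each wrong key reaches this score with probability $2^{-m}$. Thus $1-\P_s\le\E\min\{1,M2^{-m}\}$. For $q=\lceil(1+\epsilon)\log_2M/\Theta\rceil$, Chebyshev's inequality shows that this tends to $0$ as $M\to\infty$, uniformly in $n$.
\end{proof}

\begin{remark}
Since $\Phi^{-1}(1/M)^2\sim2\log M$, Theorem~\ref{thm-opt} gives the last column of Table~\ref{tab}. Optimality is over all implementations with the given $\alpha$-information; a particular S-box, channel or group of odd order may require more traces. The restriction to less than one bit per share cannot be dropped. Shares that leak $\chi(X_i)$ exactly have $\alpha$-information $\log2$ at every order, and they reveal $\chi(X)$ for every $n$.
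\end{remark}

\end{document}
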